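# DESIGN-SPECIFIC MINIMAX RATES FOR NONPARAMETRIC PREDICTION WITH ERRORS-IN-VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric regression with a mismeasured covariate is usually assessed on a compact set where the covariate density is bounded away from zero. We ask what this restriction hides. For Hölder regression functions of known smoothness $p$ and a known ordinary smooth error of Laplace type, we determine the minimax prediction risk up to constants. The result holds for every sample size and for each covariate distribution that satisfies a reverse doubling condition. The rate is attained by a local polynomial estimator whose data-driven bandwidth requires no knowledge of that distribution. With a normal covariate and Laplace error, the classical rate survives on the whole line if and only if $p\le 5/2$, and for every larger $p$ the rate is $n^{-1/2-o(1)}$. In that design, the deconvolution kernel estimator misses the minimax rate by a power of $n$, however its global bandwidth is selected from $[n^{-1/5},1]$.

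## 1. Introduction

Measurement error moves observations from regions where a covariate is common into regions where it is rare. Deconvolution removes the resulting bias, but the displaced observations still contribute noise. A sparse region can therefore be much harder to learn about than its own number of observations suggests. The usual theory does not detect this, because it leaves sparse regions out of the loss.

We study the problem in the model

$$Y=m(X)+U,\qquad E[U|X]=0,\qquad W=X+\epsilon, \tag{1}$$

where the scalar covariate $X$ has an unknown distribution $\mu$, called the design, and $\epsilon$ is independent of $(Y,X)$ with known density $f_\epsilon$. We observe an i.i.d. sample $\{Y_j,W_j\}_{j=1}^n$. Write $g^{\rm ft}(t)=\int e^{\mathrm itx}g(x)dx$. The standard estimator, due to Fan and Truong (1993), is

$$\hat m(x;h)=\frac{\sum_j\mathbb K_h\big(\frac{x-W_j}{h}\big)Y_j}{\sum_j\mathbb K_h\big(\frac{x-W_j}{h}\big)},\qquad \mathbb K_h(u)=\frac1{2\pi}\int e^{-\mathrm itu}\frac{K^{\rm ft}(t)}{f_\epsilon^{\rm ft}(t/h)}dt.$$

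Dong, Otsu and Taylor (2023) propose selecting $h$ by estimating the prediction error

$$E[\{Y_{n+1}-\hat m(X_{n+1};h)\}^2]=E[U^2]+E\int\{\hat m(x;h)-m(x)\}^2d\mu(x). \tag{2}$$

They then restrict the integral to a compact set $\mathcal X$ on which the density of $X$ is bounded below, prove consistency for the restricted loss, and suggest that little is lost if $\mathcal X$ is large. This raises two questions. For a given design, how small can the unrestricted integral in (2) be made? And does any bandwidth achieve that value?

This paper answers the first question for Laplace-type errors and reverse doubling designs. Suppose $m$ has smoothness $p$ and $f_\epsilon^{\rm ft}$ decays like $|t|^{-\beta}$. Let $f_W$ be the density of $W$, put $B(x,h)=[x-h,x+h]$, and define

$$h_n(x)=\min\Big\{1,\ \inf\big\{h>0:\ nh^{2p+2\beta-1}\mu(B(x,h))^2\ge f_W(x)\big\}\Big\}. \tag{3}$$

We show that the minimax excess prediction risk has exact order $\int h_n^{2p}d\mu$, and we give one estimator that attains this order for all such designs. In (3), the signal is governed by the latent mass near $x$, while the noise is governed by the observed density, which need not be small when that mass is.

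The consequences are visible with a standard normal covariate and Laplace error, one of the Monte Carlo designs of Dong, Otsu and Taylor (2023). On any fixed compact interval the rate is $n^{-2p/(2p+5)}$. On the whole line this remains the rate for $p\le5/2$, but for larger $p$ it becomes

$$n^{-1/2}(\log n)^{(3-2p)/4}\exp\{-\sqrt{\log n}/(2\sigma)\},$$

where $\sigma$ is the Laplace scale. In this design the answer to the second question is negative. The best global bandwidth in $[n^{-1/5},1]$ gives only $n^{-2p/(4p+5)+o(1)}$, and the bandwidth that is optimal on compact intervals gives $n^{-p/(2p+5)+o(1)}$.

The rates of Fan and Truong (1993) require a smooth covariate density that is bounded below where the loss is measured. Positivity conditions of this kind also underlie the local polynomial theory of Delaigle, Fan and Carroll (2009) and the adaptive methods of Comte and Taupin (2007) and Chichignoud *et al.* (2017). Loustau (2012) bounds the excess risk of deconvolution classifiers under smoothness conditions on the covariate densities. Carroll, Delaigle and Hall (2009) study a different prediction problem, in which the future covariate is also contaminated. We know of no earlier formula for the minimax risk of a given design in model (1).

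The closest results concern other models. Without measurement error, the classical rate for the prediction risk holds for every compactly supported design (Kohler, 2000; Györfi *et al.*, 2002). Local rates are then described by balancing $nh^{2p}\mu(B(x,h))$ against one, up to logarithms; see Gaïffas (2005) and Schmidt-Hieber and Zamolodtchikov (2024). The idea of a design-dependent balance equation comes from this literature, and (3) is its errors-in-variables counterpart. Pensky (2013) treats inverse problems with a known operator that degenerates at isolated points.

Section 2 presents the estimator and the matching lower bound. Section 3 evaluates the cost of restricting the loss in several designs, and Section 4 studies global bandwidths. Proofs and lemmas are collected in the Appendix.

## 2. Methodology

Fix $p>0$ and $L\ge1$, and let $q=\lceil p\rceil-1$ and

$$\|g\|_{C^p}=\max_{l\le q}\|g^{(l)}\|_\infty+\sup_{x\ne y}\frac{|g^{(q)}(x)-g^{(q)}(y)|}{|x-y|^{p-q}}.$$

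We work under the following conditions.

**Assumption.**

- **(1):** *$\{Y_j,W_j\}_{j=1}^n$ is an i.i.d. sample from (1), $\epsilon$ is independent of $(Y,X)$, $E[Y^2|X]\le L^2$, and $\|m\|_{C^p}\le L$.*
- **(2):** *There are $\beta>1$, $a>0$ and $c_0>0$ such that $E[e^{a|\epsilon|/2}]<\infty$, $f_\epsilon(w+d)\ge c_0e^{-a|d|}f_\epsilon(w)$ for all $w,d\in\mathbb R$, and*
$$c_0(1+|z|)^{-\beta}\le|f_\epsilon^{\rm ft}(z)|\le c_0^{-1}(1+|z|)^{-\beta}\quad\text{for all }z\in\mathbb C\text{ with }|\mathrm{Im}\,z|\le a/2.$$
- **(3):** *There is $A\ge2$ such that $\mu(B(x,Ah))\ge2\mu(B(x,h))$ for all $x\in\mathbb R$ and $0<h\le1/A$.*

Assumption (1) asks only for a bounded conditional second moment of the response. Assumption (2) is what we mean by an error of Laplace type. The Laplace density $e^{-|w|/\sigma}/(2\sigma)$ satisfies it with $\beta=2$ and $a=1/\sigma$. So do finite sums of independent Laplace variables, with $\beta$ equal to twice the number of terms. It also covers the symmetric gamma laws $f_\epsilon^{\rm ft}(t)=(1+\sigma^2t^2)^{-\beta/2}$ for every $\beta>1$, with $a=3/(2\sigma)$. Normal errors are not covered.

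Assumption (3) is the reverse doubling condition. It excludes atoms, but it allows gaps, zeros, arbitrary tails and singular designs such as the Cantor distribution. By Lemma 5, it holds for log-concave, Student, log-normal and Pareto distributions and their finite mixtures. It is preserved, with a larger $A$, when a density is multiplied by any measurable factor bounded above and below.

Let $\mathcal P(\mu)$ be the set of models, each consisting of a law of $(Y,X)$ and a regression function $m$, that satisfy Assumption (1) with $X\sim\mu$. For a finite measure $Q$, define

$$\mathcal R_n(\mu,Q)=\inf_{\bar m}\sup_{\mathcal P(\mu)}E\int(\bar m-m)^2dQ,$$

where the infimum is over all estimators, including those that know $\mu$. The choice $Q=\mu$ gives the excess prediction risk in (2), and restricting $\mu$ to $\mathcal X$ gives its truncated version. We write $\kappa=2p+2\beta-1$. In this section, $c$ and $C$ denote positive constants that depend only on $p$, $L$, $A$, $f_\epsilon$ and the function $\psi$ below.

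### 2.1. Local Bandwidth Approach.

For a smooth compactly supported function $g$, define $Tg$ by $(Tg)^{\rm ft}(t)=g^{\rm ft}(t)/f_\epsilon^{\rm ft}(-t)$. Then $E[Tg(W)|Y,X]=g(X)$. For Laplace errors, $Tg=g-\sigma^2g''$.

Fix an infinitely differentiable $\psi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $\psi_{l,x,h}(y)=z^l\psi(z)$ with $z=(y-x)/h$, and set

$$\hat S_h=\Big(\frac1n\sum_{j=1}^nT\psi_{k+l,x,h}(W_j)\Big)_{0\le k,l\le q},\qquad \hat b_h=\Big(\frac1n\sum_{j=1}^nY_j\,T\psi_{l,x,h}(W_j)\Big)_{0\le l\le q}.$$

The first coordinate of $\hat S_h^{-1}\hat b_h$ is a local polynomial estimator of the type introduced by Delaigle, Fan and Carroll (2009). We select its bandwidth at $x$ as

$$\hat h(x)=\min\Big\{h\in\{1,\tfrac12,\tfrac14,\dots\}\cap[n^{-1},1]:\ \lambda_{\min}(\hat S_h)\ge\Big(\frac{\hat v(x)}{nh^\kappa}\Big)^{1/2}\Big\}, \tag{4}$$

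where $\hat v(x)=(1+\#\{j:|W_j-x|\le1\})/n$. Let $\tilde m(x)$ be the first coordinate of $\hat S_{\hat h(x)}^{-1}\hat b_{\hat h(x)}$, clipped to $[-L,L]$. If no bandwidth qualifies in (4), set $\tilde m(x)=0$.

Thresholding the smallest eigenvalue is a familiar safeguard for local polynomials (for example, Audibert and Tsybakov, 2007). Here the threshold also chooses the bandwidth. The estimator uses $p$, $L$ and $f_\epsilon$, but neither $\mu$ nor $A$.

**Theorem 1.** *Under Assumptions (1)-(3), for every $n\ge1$ and $x\in\mathbb R$,*

$$E[\{\tilde m(x)-m(x)\}^2]\le Ch_n(x)^{2p}.$$

No logarithmic factor is paid for adapting to the design. The reason is that the standard deviation of each entry of $\hat S_h$ is at most of order $h^p$ times the threshold in (4).

### 2.2. Lower Bound.

The bound in Theorem 1 cannot be improved, even with knowledge of the design.

**Theorem 2.** *Under Assumptions (2) and (3), for every $n\ge1$ there is a prior $\pi$ on $\mathcal P(\mu)$ such that, for every estimator $\bar m$ and every $x\in\mathbb R$,*

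$$\int E[\{\bar m(x)-m(x)\}^2]\,d\pi\ge c\,h_n(x)^{2p}.$$

*Consequently, for every finite measure $Q$,*

$$c\int h_n^{2p}dQ\le\mathcal R_n(\mu,Q)\le C\int h_n^{2p}dQ, \tag{5}$$

*and $\tilde m$ attains the upper bound for all $Q$ at once.*

Since the constants depend on $\mu$ only through $A$, (5) also applies to designs that change with $n$. If $X$ has a density bounded above and below near a compact interval $\mathcal X$, then $h_n\asymp n^{-1/(2p+2\beta+1)}$ on $\mathcal X$. We thus recover the rate of Fan and Truong (1993), with no smoothness condition on that density.

Some condition like Assumption (3) is needed for (5). If $\mu$ is a point mass, the sample mean of $Y$ has risk $O(n^{-1})$, which is of smaller order than $\int h_n^{2p}d\mu\asymp n^{-2p/\kappa}$. We do not address designs with atoms or adaptation to unknown $p$.

## 3. The Cost of Truncation

From now on the design is fixed, and constants may depend on it. Let $\alpha=2p/(2p+2\beta+1)$, so that $n^{-\alpha}$ is the classical rate.

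### 3.1. When the Classical Rate Survives.

We add a mild condition, which Lemma 5 verifies for the families of densities named above.

**Assumption.**

- **(4):** *$\mu$ has a density $f$, and $hf(x)\le C\mu(B(x,h))$ for some $C$, all $x\in\mathbb R$ and all $0<h\le1$.*

**Corollary 1.** *Under Assumptions (2)-(4), let $J=\int_{\{f>0\}}f^{1-2\alpha}f_W^\alpha\,dx$. If $J<\infty$, then $\mathcal R_n(\mu,\mu)\asymp n^{-\alpha}$. If $J=\infty$, then $n^\alpha\mathcal R_n(\mu,\mu)\to\infty$.*

The exponent $1-2\alpha$ becomes negative when $p>\beta+1/2$. For such $p$, small values of $f$ increase $J$ unless $f_W$ is also small.

### 3.2. Examples.

When $J=\infty$, formula (5) gives the rate that replaces the classical one.

**Corollary 2.** *(a) If $X\sim N(0,1)$ and $\epsilon$ is Laplace with scale $\sigma$, then*

$$\mathcal R_n(\mu,\mu)\asymp\begin{cases}n^{-2p/(2p+5)}&\text{if }p\le5/2,\\ n^{-1/2}(\log n)^{(3-2p)/4}e^{-\sqrt{\log n}/(2\sigma)}&\text{if }p>5/2.\end{cases}$$

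*(b) Let $X$ and $\epsilon$ be Laplace with scales $\sigma_X$ and $\sigma$. If $\sigma_X\ge\sigma$, then $\mathcal R_n(\mu,\mu)\asymp n^{-\alpha}$. If $\sigma_X<\sigma$, then, with $\alpha_*=\sigma/(2\sigma-\sigma_X)$,*

$$\mathcal R_n(\mu,\mu)\asymp n^{-\min\{\alpha,\alpha_*\}}(\log n)^{1\{\alpha=\alpha_*\}}. \tag{6}$$

*(c) If $f(x)=(\gamma+1)x^\gamma$ on $[0,1]$ with $\gamma\ge0$ and Assumption (2) holds, then (6) holds with $\alpha_*=(2p+\gamma+1)/(2p+2\beta+2\gamma+1)$.*

In (a) with $p>5/2$, the risk is driven by points near $\pm\sqrt{\log n}$, which eventually lie outside every fixed $\mathcal X$. Part (b) shows that the scale of the error can enter the exponent of the rate. Part (c) shows that compact support does not prevent a loss of rate, in contrast to the error-free case.

## 4. Global Bandwidths

We now return to $\hat m(x;h)$, in the design of Corollary 2(a). Let $K^{\rm ft}$ be even, infinitely differentiable and supported on $[-1,1]$, with $0\le K^{\rm ft}\le K^{\rm ft}(0)=1$. Suppose also that $\int u^lK(u)du=0$ for integers $1\le l<p$. Smooth flat-top kernels qualify.

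Let $\hat m_L(x;h)$ be $\hat m(x;h)$ clipped to $[-L,L]$, and set it to zero where the denominator vanishes. Clipping can only reduce the loss. Define

$$\ell_n(h)=\int\{\hat m_L(x;h)-m(x)\}^2d\mu(x),\qquad\omega_n(h)=(nh^5)^{-1/2}.$$

**Theorem 3.** *Let $X\sim N(0,1)$, let $\epsilon$ be Laplace, and let $K$ be as above. There is a constant $C$ for which the following hold.*

*(i) For all $h\in[n^{-1/5},1]$, $\ \sup_{\mathcal P(\mu)}E[\ell_n(h)]\le C\{h^{2p}+\omega_n(h)\}$.*

*(ii) There are models $P_n\in\mathcal P(\mu)$ under which, with probability tending to one,*

$$\ell_n(h)\ge e^{-C\sqrt{\log n}}\max\{\omega_n(h),\,n^{-2p/(4p+5)}\}\quad\text{simultaneously for all }h\in[n^{-1/5},1].$$

On a compact interval the stochastic term is $\omega_n(h)^2$. On the whole line it is essentially $\omega_n(h)$, because the estimator is dominated by noise wherever $f$ is well below $\omega_n(h)$. The best worst-case rate is therefore $n^{-2p/(4p+5)+o(1)}$, which is polynomially slower than the minimax rate for every $p$.

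For $p=2$, the estimator $\tilde m$ attains $n^{-4/9}$. The best global bandwidth gives $n^{-4/13+o(1)}$, and the classical choice $h\asymp n^{-1/9}$ gives $n^{-2/9+o(1)}$.

Because (ii) is simultaneous in $h$, it applies to every data-driven choice in $[n^{-1/5},1]$, such as the SIMEX selector of Delaigle and Hall (2008) run on that range. The interval eventually contains every search region allowed by Dong, Otsu and Taylor (2023) for Laplace errors. Their consistency theorems, which concern a fixed $\mathcal X$, are unaffected.

## Appendix A. Mathematical proofs

### A.1. Proof of Theorem 1.

Fix $x$, and write $h_n=h_n(x)$, $v=f_W(x)$ and $\tau_h=\{v/(nh^\kappa)\}^{1/2}$. Let $S_h=E[\hat S_h]$, $b_h=E[\hat b_h]$, and $\xi_h=\|\hat S_h-S_h\|+|\hat b_h-b_h|$. Lemma 2(i) gives

$$E[\xi_h^2]\le Cvh^{1-2\beta}/n=Ch^{2p}\tau_h^2\qquad(0<h\le1). \tag{7}$$

Let $M$ be a large constant, chosen below. If $h_n\ge1/(2M)$, the claim follows from $|\tilde m-m|\le2L$. Otherwise, let $h_*$ be the power of two in $[Mh_n,2Mh_n)$. By Lemma 1(ii), $h_*\in[n^{-1},1]$ when $M$ is large.

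First we show that $\hat h(x)\le h_*$ with high probability. By Lemma 1(i), $P(|W-x|\le1)\asymp v$. By Lemma 1(ii), $1/(nv)\le Ch_n^\kappa\le Ch_n^{2p}$. Chebyshev's inequality therefore gives constants $c_1$ and $C_1$, not depending on $M$, such that

$$G=\{c_1v\le\hat v(x)\le C_1v\}\quad\text{satisfies}\quad P(G^c)\le Ch_n^{2p}.$$

The matrix $S_h$ has entries $\int\psi_{k+l,x,h}\,d\mu$. Take $M\ge1/(2\delta)$, with $\delta$ from Lemma 3. That lemma and (3) give

$$\lambda_{\min}(S_{h_*})\ge c\mu(B(x,h_n))\ge c\tau_{h_n}\ge cM^{\kappa/2}\tau_{h_*}.$$

Choose $M$ so that also $cM^{\kappa/2}\ge\sqrt{C_1}+1$. On $G'=G\cap\{\xi_{h_*}\le\tau_{h_*}\}$, the bandwidth $h_*$ passes the test in (4), so $\hat h(x)\le h_*$. By (7), $P(G'^c)\le Ch_n^{2p}$.

Next we bound the error on $G'$. Apply Lemma 4 to $z\mapsto m(x+hz)$ and the image of $\psi_{0,x,h}\,d\mu$ under $y\mapsto(y-x)/h$. For each $h\le1$, this gives a deterministic vector $\theta_h$ with

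$$S_h\theta_h=b_h,\qquad|\theta_h|\le C,\qquad|\theta_{h,0}-m(x)|\le Ch^p.$$

If $\hat h(x)=h$, then

$$\hat S_h^{-1}\hat b_h-\theta_h=\hat S_h^{-1}\{(\hat b_h-b_h)-(\hat S_h-S_h)\theta_h\},$$

and on $G$ we have $\|\hat S_h^{-1}\|\le C/\tau_h$. Clipping does not increase the error. Summing over powers of two and using (7),

$$E[\{\tilde m(x)-m(x)\}^2]\le4L^2P(G'^c)+C\sum_{h\le h_*}\big(h^{2p}+E[\xi_h^2]/\tau_h^2\big)\le Ch_n^{2p}.\qquad\square$$

### A.2. Proof of Theorem 2.

We use Assouad's method, with chi-square bounds as in Fan and Truong (1993). The perturbations have location-dependent widths and vanishing moments under $\mu$. Let $N$ and $\delta$ be as in Lemma 3.

*Step 1: a covering.* Let $\rho(x)=\inf_y\{h_n(y)+|x-y|\}$. This function is 1-Lipschitz, and Lemma 1 gives $c'/n\le ch_n\le\rho\le h_n$. Choose a maximal set $\{x_k\}$ satisfying

$$|x_k-x_l|\ge(\delta/2)\min\{\rho(x_k),\rho(x_l)\}\qquad(k\ne l).$$

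It is countable. Put $r_k=\rho(x_k)/2$. By maximality, the intervals $B(x_k,\delta r_k)$ cover $\mathbb R$.

If $x\in B(x_k,r_k)$, then $\rho(x)/3\le r_k\le\rho(x)$. The centres of the intervals $B(x_k,r_k)$ containing a given $x$ thus lie within $\rho(x)$ of $x$ and are at least $\delta\rho(x)/3$ apart. Hence each point lies in at most $1+6/\delta$ of these intervals.

*Step 2: perturbations.* Let $\phi_0(z)=\psi(z/(2\delta))$ and $\phi_1(z)=\psi(z)\{1-\psi(z/(3\delta))\}$. On $|z|\le\delta$ we have $\phi_0=1$ and $\phi_1=0$. Also, $\phi_0$ vanishes for $|z|\ge2\delta$, and $\phi_1=1$ on $3\delta\le|z|\le1/2$.

With $z=(y-x_k)/r_k$, choose a polynomial $\Pi_k$ of degree less than $N$ such that

$$\int\{\phi_0(z)-\phi_1(z)\Pi_k(z)\}z^l\,d\mu(y)=0\qquad(0\le l<N).$$

If $\mu_k=\mu(B(x_k,2\delta r_k))$ is zero, take $\Pi_k=0$. Otherwise, the matrix of this linear system has smallest eigenvalue at least $c\mu_k$ by Lemma 3, and its right-hand side has norm at most $C\mu_k$. In both cases the coefficients of $\Pi_k$ are bounded by $C$. For $\eta>0$, set

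$$u_k(y)=\eta r_k^p\{\phi_0(z)-\phi_1(z)\Pi_k(z)\}.$$

Then $u_k$ is supported on $B(x_k,r_k)$, equals $\eta r_k^p$ on $B(x_k,\delta r_k)$, and satisfies $\|u_k\|_{C^p}\le C\eta$. By the bounded overlap in Step 1, every $m_\theta=\sum_k\theta_ku_k$ with $\theta_k\in\{0,1\}$ has $\|m_\theta\|_{C^p}\le1/2$ once $\eta$ is small.

The signed measure $u_k\mu$ annihilates polynomials of degree less than $N$ and has total variation at most $C\eta r_k^p\mu(B(x_k,r_k))$. Since $r_k<h_n(x_k)$, Lemma 2(ii) and (3) give

$$n\int\frac{\{f_\epsilon*(u_k\mu)\}^2}{f_W}\le C\eta^2\,\frac{nr_k^\kappa\mu(B(x_k,r_k))^2}{f_W(x_k)}\le C\eta^2. \tag{8}$$

*Step 3: testing.* Let $Y\in\{-1,1\}$ with $E[Y|X]=m_\theta(X)$. These models belong to $\mathcal P(\mu)$. Under $\pi$, let the $\theta_k$ be independent and uniform on $\{0,1\}$. The density of $(Y,W)$ at $(y,w)$ is

$$\tfrac12\{f_W+y\,f_\epsilon*(m_\theta\mu)\}(w)\ge f_W(w)/4.$$

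If $\theta$ and $\theta'$ differ only in coordinate $k$, the chi-square divergence for one observation is therefore at most $2\int\{f_\epsilon*(u_k\mu)\}^2/f_W$. By (8), for small $\eta$ the two laws of the sample are within total variation distance $1/2$.

Given $x$, choose $k$ with $x\in B(x_k,\delta r_k)$ and condition on all other coordinates of $\theta$. The two remaining values of $m(x)$ differ by $u_k(x)$. For any real $t$, the squared distances from $t$ to these values sum to at least $u_k(x)^2/2$. Integrating against the minimum of the two sample densities shows that the average risk is at least

$$u_k(x)^2/8=\eta^2r_k^{2p}/8\ge ch_n(x)^{2p}.$$

This proves the first claim. Integrating it and Theorem 1 against $Q$ gives (5). $\square$

### A.3. Proofs of Corollaries 1 and 2.

Where $f>0$, let $g_n=\{f_W/(nf^2)\}^{1/(\kappa+2)}$, so that $\int g_n^{2p}f=n^{-\alpha}J$. Assumption (4) implies $h_n\le Cg_n$. At every Lebesgue point of $f$ with $f(x)>0$, we have $h_n(x)/g_n(x)\to4^{-1/(\kappa+2)}$. Fatou's lemma then gives $\liminf n^\alpha\int h_n^{2p}f\ge4^{-\alpha}J$, and Corollary 1 follows from (5).

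The designs in Corollary 2 satisfy Assumptions (3) and (4) by Lemma 5.

*(a)* Here $f_W(x)\asymp e^{-|x|/\sigma}$. If $p\le5/2$, then $\alpha\le1/2$ and $J<\infty$.

Let $p>5/2$. By symmetry we consider $x\ge0$. Let $x_n$ be the largest solution of

$$nf(x_n)^2=x_n^{2p+5}e^{-x_n/\sigma}. \tag{9}$$

Then $g_n(x_n)\asymp1/x_n$. Taking logarithms in (9) gives $x_n=\sqrt{\log n}+1/(2\sigma)+o(1)$.

On $[0,x_n]$, the function $g_n^{2p}f$ is comparable to $n^{-\alpha}\exp\{(2\alpha-1)x^2/2-\alpha x/\sigma\}$. Since $\alpha>1/2$, its integral is at most a constant times its value at $x_n$ divided by $x_n$. Thus

$$\int_0^{x_n}h_n^{2p}f\le Cx_n^{-2p-1}f(x_n).$$

For $x>x_n$, Lemma 1(iii) gives $h_n(x)\le C(x_n^{-1}+x-x_n)$, and $f(x)\le f(x_n)e^{-x_n(x-x_n)}$. The integral over $(x_n,\infty)$ therefore obeys the same bound.

Conversely, take $x\in[x_n,x_n+x_n^{-1}]$ and $h\le x_n^{-1}$. Then $\mu(B(x,h))\le Chf(x_n)$, so by (9),

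$$nh^\kappa\mu(B(x,h))^2\le C(hx_n)^{2p+5}f_W(x).$$

Hence $h_n\ge c/x_n$ on this interval, where also $f\asymp f(x_n)$. Using (9) again,

$$\int h_n^{2p}f\asymp x_n^{-2p-1}f(x_n)=n^{-1/2}x_n^{3/2-p}e^{-x_n/(2\sigma)},$$

which is the stated rate.

*(b)* If $\sigma_X\ge\sigma$, then $f_W(x)\le C(1+|x|)f(x)$, so $J<\infty$. Otherwise $f_W(x)\asymp e^{-|x|/\sigma}$. Since $\mu(B(x,h))\asymp hf(x)$ for $h\le1$, we have $h_n\asymp\min\{1,g_n\}$. With $\lambda=2/\sigma_X-1/\sigma$,

$$\int h_n^{2p}f\asymp n^{-\alpha}\int_0^{(\log n)/\lambda}e^{(\alpha\lambda-1/\sigma_X)x}dx+n^{-1/(\lambda\sigma_X)}.$$

As $1/(\lambda\sigma_X)=\alpha_*$, this gives (6).

*(c)* For $x\in[0,1]$ and $h\le1$, we have $f_W(x)\asymp1$ and $\mu(B(x,h))\asymp h(x+h)^\gamma$. Thus $h_n(x)\asymp\min\{x_n,(nx^{2\gamma})^{-1/(\kappa+2)}\}$ with $x_n=n^{-1/(\kappa+2+2\gamma)}$, and

$$\int h_n^{2p}f\asymp x_n^{2p+\gamma+1}+n^{-\alpha}\int_{x_n}^1x^{\gamma(1-2\alpha)}dx.$$

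The first term is $n^{-\alpha_*}$, and $\alpha-\alpha_*$ has the sign of $\gamma(2\alpha-1)-1$. This gives (6). $\square$

### A.4. Proof of Theorem 3.

Write $K_h=K(\cdot/h)/h$, $D_h=K_h-\sigma^2K_h''$ and $\omega=\omega_n(h)$. Then $\hat m(\cdot;h)=\hat g_h/\hat f_h$, where

$$\hat g_h(x)=\frac1n\sum_jY_jD_h(x-W_j),\qquad\hat f_h(x)=\frac1n\sum_jD_h(x-W_j).$$

These have means $K_h*(mf)$ and $K_h*f$. Since $K$ is a Schwartz function, $\int_{|y|>1}|K_h|\le Ch^{2p}$.

*(i)* Let $\Delta=\hat m_L-m$. We have $|\Delta|\le2L$ and $|\Delta||\hat f_h|\le|\hat g_h-m\hat f_h|$, so

$$|\Delta|f\le|\hat g_h-mf|+3L|\hat f_h-f|. \tag{10}$$

For $u\in\{f,mf\}$, the $C^p$ norm of $u$ on $B(x,1)$ is at most $CF(x)$, where $F(x)=(1+|x|)^{p+1}e^{|x|}f(x)$. Taylor's formula and the vanishing moments of $K$ give

$$|K_h*u-u|(x)\le Ch^pF(x)+\int_{|y|>1}|K_h(y)u(x-y)|dy.$$

The last term has $L^1$ norm at most $Ch^{2p}$. By the Cauchy-Schwarz inequality,

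$$\int E|\hat g_h-E\hat g_h|\le Cn^{-1/2}\Big\{E\int(1+x^2)D_h(x-W)^2dx\Big\}^{1/2}\le C\omega,$$

and the same holds for $\hat f_h$.

Multiply (10) by $|\Delta|$. Use $Ch^pF|\Delta|\le\Delta^2f/2+C'h^{2p}F^2/f$ for the terms involving $F$, and $|\Delta|\le2L$ for the others. Since $\int F^2/f<\infty$, integration proves (i).

*(ii)* Let $h_0=n^{-1/(4p+5)}$, so that $\omega_n(h_0)=h_0^{2p}=n^{-2p/(4p+5)}$. Under $P_n$, let $Y\in\{-1,1\}$ and $m(x)=\eta h_0^p\cos(2x/h_0)$, with $\eta$ small enough that $\|m\|_{C^p}\le1$.

By Plancherel's identity,

$$\|\hat g_h-E\hat g_h\|_2^2\le\frac1{2\pi}\int_{|t|\le1/h}\Big|\frac1n\sum_jY_je^{\mathrm itW_j}-E[Ye^{\mathrm itW}]\Big|^2(1+\sigma^2t^2)^2dt.$$

The right-hand side is monotone in $h$ and has mean at most $C\omega^2$. The same is true for $\hat f_h$. Markov's inequality at the $O(\log n)$ dyadic bandwidths shows that, with probability tending to one,

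$$\|\hat g_h-E\hat g_h\|_2+\|\hat f_h-E\hat f_h\|_2\le\omega_n(h)\log n\quad\text{for all }h\in[n^{-1/5},1]. \tag{11}$$

We work on this event.

*Case 1: $h\ge h_0$.* We have

$$K_h*f(x)=\frac1{2\pi}\int\cos(tx)K^{\rm ft}(ht)e^{-t^2/2}dt.$$

Uniformly in $h\le1$, this is bounded below at zero and has a bounded derivative. Hence $K_h*f\ge c$ on a fixed interval $I=[0,c]$.

For $|t|\le1/h_0$, we have $|(mf)^{\rm ft}(t)|\le e^{-1/(2h_0^2)}$. So $\|E\hat g_h\|_2\le h_0^{2p}$ for large $n$. On $I$,

$$c|\hat m_L|\le|\hat g_h|+L|\hat f_h-E\hat f_h|,$$

and (11) gives $\|\hat m_L\|_{L^2(I)}\le Ch_0^{2p}\log n=o(h_0^p)$. Since $\|m\|_{L^2(I)}\asymp h_0^p$, we obtain $\ell_n(h)\ge ch_0^{2p}$.

*Case 2: $h\le h_0$.* Now $h^{2p}\le\omega$ and $n^{-1/2}\le\omega\le1$. Let $I_l=[l,l+1]$. We first show that, with $\gamma_n=e^{-C_2\sqrt{\log n}}$ for a large constant $C_2$ and with probability tending to one,

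$$\|\hat g_h\|_{L^1(I_l)}\ge\gamma_n\omega_n(h)\quad\text{for all }h\in[n^{-1/5},h_0]\text{ and integers }0\le l\le\sqrt{\log n}+2. \tag{12}$$

For $0\le x\le\sqrt{\log n}+3$, put $Z=YD_h(x-W)$. Since $f_W(w)\asymp e^{-|w|/\sigma}$, for large $n$ we have

$$|E[Z]|\le C,\qquad ch^{-5}e^{-x/\sigma}\le E[Z^2]\le Ch^{-5},\qquad E[Z^4]\le Ch^{-11}.$$

The lower bound follows by integrating over $|x-W|\le h$ and using $\int_{-1}^1(K'')^2>0$.

Thus $\zeta=\hat g_h(x)-E\hat g_h(x)$ satisfies $E[\zeta^2]\ge c\omega^2e^{-x/\sigma}$. As $nh\ge1$, it also satisfies $E[\zeta^4]\le C\omega^4$. By Hölder's inequality,

$$2E|\hat g_h(x)|\ge E|\zeta|\ge E[\zeta^2]^{3/2}/E[\zeta^4]^{1/2}\ge c\omega e^{-3x/(2\sigma)}.$$

Hence $E\|\hat g_h\|_{L^1(I_l)}\ge3\gamma_n\omega$ when $C_2$ is large.

Following Devroye (1991), we apply the inequality of McDiarmid (1989): a function of $n$ independent variables, each of which can change it by at most $b$, falls more than $t$ below its mean with probability at most $e^{-2t^2/(nb^2)}$. Here $b=2\|D_h\|_1/n\le Ch^{-2}/n$, so

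$$P\big(\|\hat g_h\|_{L^1(I_l)}<2\gamma_n\omega\big)\le\exp(-c\gamma_n^2/h_0).$$

This is smaller than any power of $n$. Take a union bound over $l$ and over a grid of bandwidths with mesh $n^{-3}$. Since $\|\partial_hD_h\|_1\le Cn^{3/5}$, the bound extends between grid points, which proves (12).

Given $h$, choose $l=\lceil\{2\log(1/\omega)\}^{1/2}\rceil+1\le\sqrt{\log n}+2$. Then $f\le\omega$ on $[l-1,\infty)$, and $f\ge\omega e^{-C\sqrt{\log n}}$ on $I_l$. On $I_l$ we therefore have

$$|E\hat g_h|+|E\hat f_h|\le2|K_h|*f\le C(\omega+h^{2p})\le C\omega.$$

By (11), both $\hat g_h$ and $\hat f_h$ have $L^2(I_l)$ norm at most $C\omega\log n$.

The function $\hat f_h$ is analytic and integrates to one, so it is nonzero almost everywhere. Wherever it is nonzero, $|\hat g_h|\le|\hat m_L|(|\hat f_h|+|\hat g_h|/L)$. The Cauchy-Schwarz inequality and (12) now give

$$\|\hat m_L\|_{L^2(I_l)}\ge c\gamma_n/\log n.$$

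This is of larger order than $\|m\|_\infty\le h_0^p$. Together with the lower bound on $f$ over $I_l$, it yields $\ell_n(h)\ge\omega e^{-C\sqrt{\log n}}$. The two cases prove (ii). $\square$

### A.5. Lemmas.

**Lemma 1.** *Under Assumption (2), for any $\mu$ and all $x,y\in\mathbb R$:*

*(i) $f_W(y)\le Ce^{a|x-y|}f_W(x)$ and $\mu(B(x,1))\le Cf_W(x)$;*

*(ii) $h_n(x)\ge c/n$, and if $h_n(x)<1$ then $1/\{nf_W(x)\}\le Ch_n(x)^\kappa$;*

*(iii) $h_n(x)\le C\{h_n(y)+|x-y|\}$.*

*Proof.* The ratio bound on $f_\epsilon$ passes to $f_W=f_\epsilon*\mu$. It also implies $f_\epsilon\ge c$ on $[-1,1]$. This proves (i).

If $h_n(x)<1$, right-continuity in (3) gives $f_W(x)\le nh_n(x)^\kappa\mu(B(x,h_n(x)))^2$. By (i), the squared mass is at most $Cf_W(x)$ and also at most $Cf_W(x)^2$. Since $\kappa>1$, these two bounds give (ii).

For (iii), let $H=M\{h_n(y)+|x-y|\}$ with $M\ge1$. There is nothing to prove if $H\ge1$. Otherwise $B(x,H)\supset B(y,h_n(y))$, so $nH^\kappa\mu(B(x,H))^2\ge M^\kappa f_W(y)$. For large $M$ this exceeds $f_W(x)$ by (i), and hence $h_n(x)\le H$. $\square$

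**Lemma 2.** *Let Assumption (2) hold and let $0<h\le1$.*

*(i) Let $g$ be smooth and supported on $[-1,1]$, and put $g_{x,h}=g((\cdot-x)/h)$. Under Assumption (1), $E[Y^{2s}\{Tg_{x,h}(W)\}^2]\le C_gf_W(x)h^{1-2\beta}$ for $s=0,1$.*

*(ii) Let $\nu$ be a signed measure on $B(x,h)$, with total variation $\|\nu\|$, that annihilates polynomials of degree less than an integer $N\ge\beta$. Then $\int(f_\epsilon*\nu)^2/f_W\le C\|\nu\|^2h^{2\beta-1}/f_W(x)$.*

*Proof.* Translate so that $x=0$. By Lemma 1(i) and $E[Y^2|X,\epsilon]\le L^2$, it suffices to bound $\int u(w)^2e^{\pm aw}dw$ for $u=Tg_{0,h}$ and for $u=f_\epsilon*\nu$.

In both cases, $e^{\pm aw/2}u(w)$ has Fourier transform $u^{\rm ft}(t\mp\mathrm ia/2)$. For the first function, this follows by shifting the contour in the inversion formula, as $f_\epsilon^{\rm ft}$ has no zeros in the strip. For the second, it follows from the exponential moment of $\epsilon$.

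In the strip, $|g_{0,h}^{\rm ft}(z)|\le C_kh(1+h|z|)^{-k}$ for every $k$. Taylor's formula for $e^{\mathrm izy}$ gives $|\nu^{\rm ft}(z)|\le C\|\nu\|\min\{1,(h|z|)^N\}$. By Plancherel's identity, the two integrals are bounded respectively by

$$Ch^2\int\frac{(1+|t|)^{2\beta}}{(1+h|t|)^{2k}}dt\le Ch^{1-2\beta}\qquad(k>\beta+1)$$

and

$$C\|\nu\|^2\int\frac{\min\{1,h^{2N}(1+|t|)^{2N}\}}{(1+|t|)^{2\beta}}dt\le C\|\nu\|^2h^{2\beta-1}.\qquad\square$$

**Lemma 3.** *Under Assumption (3), let $N=\max\{\lceil p\rceil,\lceil\beta\rceil\}$ and $\delta=A^{-2N}/3$. For all $x$, all $0<h\le1$, and every polynomial $\Pi$ of degree less than $N$ with coefficient norm $|\Pi|$,*

$$\int_{3\delta h\le|y-x|\le h/2}\Pi\Big(\frac{y-x}h\Big)^2d\mu(y)\ge c|\Pi|^2\mu(B(x,2\delta h)).$$

*Proof.* The $N$ compact sets $\mathcal A_l=\{z:A^{-2l}\le|z|\le A^{1-2l}\}$, $1\le l\le N$, are disjoint and lie in $\{3\delta\le|z|\le1/2\}$. By Assumption (3),

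$$\mu(x+h\mathcal A_l)\ge\mu(B(x,A^{-2l}h))\ge\mu(B(x,2\delta h)).$$

A nonzero $\Pi$ has fewer than $N$ zeros, so $\max_l\min_{\mathcal A_l}|\Pi(z)|>0$. This quantity is continuous in the coefficients. By compactness of the unit sphere, it is at least $c|\Pi|$. Integrating over the maximising set proves the claim. $\square$

**Lemma 4.** *Let $\nu$ be a finite measure on $[-1,1]$, and let $g^{(q)}$ be Hölder of order $p-q$ with constant $H$. The normal equations for the $L^2(\nu)$ projection of $g$ on polynomials of degree at most $q$ have a solution $\theta$ with $|\theta_l-g^{(l)}(0)/l!|\le CH$ for $0\le l\le q$. The constant $C$ depends only on $p$.*

*Proof.* Subtracting the Taylor polynomial, we may assume that $g,g',\dots,g^{(q)}$ are bounded by $H$ on $[-1,1]$. For distinct nodes $\mathbf z=(z_0,\dots,z_q)$, let $\theta(\mathbf z)$ be the coefficient vector of the polynomial interpolating $g$. Each divided difference in Newton's formula equals $g^{(l)}(\zeta)/l!$ for some $l\le q$ and $\zeta\in[-1,1]$. Hence $|\theta(\mathbf z)|\le CH$.

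Suppose the Gram matrix is nonsingular, and let $V$ be the Vandermonde determinant. Cramer's rule and the Cauchy-Binet formula give Jacobi's classical representation

$$\theta=\frac{\int\theta(\mathbf z)V(\mathbf z)^2d\nu^{\otimes(q+1)}}{\int V(\mathbf z)^2d\nu^{\otimes(q+1)}}.$$

Thus $|\theta|\le CH$. In the singular case, add $t$ times Lebesgue measure on $[-1,1]$ to $\nu$, and let $t\downarrow0$ along a subsequence on which the solutions converge. $\square$

**Lemma 5.** *Let $f$ be a bounded unimodal density with mode $x_0$. Suppose $f\ge c_1\|f\|_\infty$, for some $c_1>0$, on an interval of length $d>0$ with endpoint $x_0$. Then Assumptions (3) and (4) hold. They also hold for finite mixtures of such densities.*

*Proof.* If $|x-x_0|\ge3h$, translating $B(x,h)$ by $2h$ towards $x_0$ does not reduce its mass. So $\mu(B(x,3h))\ge2\mu(B(x,h))$. Otherwise, for large $A$ and $h\le1/A$,

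$$\mu(B(x,Ah))\ge c_1\|f\|_\infty\min\{(A-3)h,d\}\ge4h\|f\|_\infty\ge2\mu(B(x,h)).$$

This proves Assumption (3).

For Assumption (4), $\mu(B(x,h))$ is at least $hf(x)/2$ if $|x-x_0|\ge h/2$, and at least $c_1\|f\|_\infty\min\{h/2,d\}$ otherwise. Both conditions persist when their constants are increased, and both are linear in $\mu$. They therefore pass to finite mixtures. $\square$
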